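\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}

\begin{document}

\title{On the Failure Probability of Iterative Erasure Decoders for
Product Codes: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Schwartz, Siegel, and Vardy found the limiting failure probability of
alternating row and column decoding of an $n\times n$ product code on the
erasure channel, when the number of rounds and the number of erasures
correctable in a row or column are fixed. We give a short, self-contained
proof of their theorem, below, at, and above the threshold. One application
of Bayes' rule replaces both the second moment method and Janson's
inequality, and no overlaps between erasure patterns are counted. For
completeness, we also prove their result for decoders that correct a fixed
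fraction of each row and column.
\end{abstract}

\section{Introduction}

A product code \cite{Eli54} consists of the arrays in which every row belongs
to one given code and every column to another. After transmission over an
erasure channel, the receiver can fill in the rows that have few erasures,
then do the same for the columns, and keep alternating. Such decoders are
used in practice because they need only the two component decoders (for
references see \cite{HagPfi15}).

Suppose that the array is $n\times n$, that symbols are erased independently
with probability $p$, and that a component decoder repairs up to $t$ erasures
and otherwise changes nothing. For fixed $r,t\geq 1$, Schwartz, Siegel, and
Vardy \cite{SchSieVar05} proved that $r$ rounds succeed with probability
tending to $\exp[-c^e/a]$ when $p=cn^{-1-1/e}$. Here $e$ and $a$ are explicit
integers determined by $r$ and $t$. The limit is $1$ when $p$ is of smaller
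order, and $0$ when it is of larger order. The fraction of rows and columns
left undecoded when $p$ is of order $1/n$ is a different question, treated in
\cite{HagPfi15}.

The proof in \cite{SchSieVar05} reduces decoding failure to the appearance of
a certain tree in a random bi-partite graph. Most of the effort then goes
into the dependence among copies of this tree. Following \cite{AloSpe00}, the
threshold is located by the second moment method, and the limit at the
threshold is found by Janson's inequality \cite{Jan90}. Standard arguments
shorten this in two ways. One may drop the second moment calculation by
monotonicity, which leaves Janson's inequality and a sum over intersecting
pairs of copies. Or one may count isolated trees, as Erd\H{o}s and R\'enyi
did \cite{ErdRen60}. This takes factorial moments of all orders, a theorem
converting them into a Poisson limit, and a separate bound on the copies that
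are not isolated.

In this work we keep the reduction to a tree and dispense with all of these
tools. Knowing that one copy of the tree is present can only make the others
more likely. Knowing that it is an entire component can only make them less
likely. When $np\to 0$, these two events have asymptotically equal
probabilities. It follows that the probability of avoiding all copies can be
computed, in the limit, as if they were independent.

Several ideas are borrowed. The graph model, the tree, and the plan of
discarding cycles are from \cite{SchSieVar05}. Excluding the copies one at a
time is the scheme by which Boppana and Spencer proved Janson's inequality
\cite{BopSpe89} (see also \cite{RioWar12}), and their argument is the closest
to ours. They bound each conditional probability using Harris' inequality
\cite{Har60} and a sum over overlaps. Isolated trees come from
\cite{ErdRen60}, and couplings that plant a subgraph or a component are
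familiar from the Stein--Chen method \cite{Bar82,BarHolJan92}. Our
contribution is to plant a component inside the Boppana--Spencer scheme,
which removes both the correlation inequality and the sum. We know of no
earlier proof along these lines. None of the cited results is assumed below.

Section \ref{sec:background} describes the model. Section \ref{sec:fixed}
proves the main theorem, in which $t$ is constant. Section \ref{sec:linear}
covers the easier case in which $t$ is proportional to $n$, and Section
\ref{sec:conclusion} closes with remarks on the method.

\section{Background}
\label{sec:background}

Let $K_{n,n}$ be the complete bi-partite graph with the rows on one side and
the columns on the other, so that its edges are the positions of the array.
The erased positions form the random graph $G=G(n,n,p)$, which contains each
edge of $K_{n,n}$ independently with probability $p$. Subgraphs need not be
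induced.

In each {\em round} one side is {\em active}, and every active vertex of
degree at most $t$ loses all its edges. The two sides take turns. As in
\cite{SchSieVar05}, we name them so that the rows are active in the last
round. A graph is {\em $(r,t)$-decodable} if $r$ rounds leave it without
edges, and we write
$$P=\Pr[\text{$G(n,n,p)$ is $(r,t)$-decodable}].$$

The notation $G\models A$ means that $G$ has property $A$, and we abbreviate
$\Pr[G\models A]$ to $\Pr[A]$. All limits are taken as $n\to\infty$. The
letter $e$ always denotes a number of edges.

\section{The Constant Erasure Correction Case}
\label{sec:fixed}

Throughout this section, $r,t\geq 1$ are fixed integers. We first identify
the tree that stops the decoder, and then estimate the probability that $G$
avoids it.

\begin{defn}[\cite{SchSieVar05}]
The {\em exact $(r,t)$-undecodable tree} $T$ is the rooted tree of depth $r$
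in which the root has $t+1$ children and each vertex of depth $1,\dots,r-1$
has $t$ children. A {\em copy} of $T$ is a subgraph of $K_{n,n}$ isomorphic
to $T$ whose root is a row.
\end{defn}

A copy determines its root, which is the midpoint of every longest path. The
number of vertices of depth $1,\dots,r-1$ is $m=(t+1)\sum_{i=0}^{r-2}t^i$,
with $m=0$ when $r=1$. We put
\begin{equation}
\label{eq:ea}
e=t+1+tm,\qquad a=(t+1)!\,(t!)^m,
\end{equation}
so that $T$ has $e$ edges. These are the constants called $e_T(r,t)$ and
$a_T(r,t)$ in \cite{SchSieVar05}. We need only the following special case of
the characterization of decodable graphs given there.

\begin{theorem}
\label{th:tree}
A subgraph of $K_{n,n}$ that contains a copy of $T$ is not $(r,t)$-decodable.
For subgraphs without cycles, the converse also holds.
\end{theorem}
\begin{IEEEproof}
Take a copy of $T$ in the graph. We claim that after round $k$, its vertices
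of depth at most $r-k$ still have all their tree edges. This is clear for
$k=0$. When round $k\geq 1$ starts, these vertices have degree at least $t+1$
by induction, and the vertices of depth $r-k+1$ are not active. So neither
end of any edge in question can remove it. Taking $k=r$ shows that the root
is not decoded.

For the converse, call a vertex {\em $k$-stuck} if it is active in round $k$
and has an edge after that round. Such a vertex entered round $k$ with at
least $t+1$ neighbors, and if $k\geq 2$ they are all $(k-1)$-stuck. If
decoding fails, some row is $r$-stuck. Make it the root, and give it $t+1$ of
these neighbors as children. For $i=1,\dots,r-1$, each vertex chosen at depth
$i$ is $(r-i)$-stuck, so we may give it $t$ such neighbors, other than its
parent, as children. In a graph without cycles, distinct non-backtracking
walks from the root have distinct ends. Hence no vertex is chosen twice, and
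we have a copy of $T$.
\end{IEEEproof}

The next theorem accounts for all the dependence among the copies. Its lower
bound is a well-known consequence of Harris' inequality, but here both bounds
come from the same comparison.

\begin{theorem}
\label{th:sandwich}
Let $H_1,\dots,H_M$ be distinct connected subgraphs of $K_{n,n}$, each with
$e\geq 1$ edges. For $0<p<1$, the probability $Q$ that $G(n,n,p)$ contains
none of them satisfies
\begin{equation}
\label{eq:sandwich}
(1-p^e)^M\leq Q\leq\left(1-p^e(1-p)^{(e+1)n}\right)^M.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Fix $j$, and consider three properties of a graph:
\begin{itemize}
\item $A_j$: it contains none of $H_1,\dots,H_{j-1}$.
\item $B_j$: it contains $H_j$.
\item $C_j$: one of its connected components is exactly $H_j$.
\end{itemize}
Each has positive probability. Let $G'$ be $G$ with the edges of $H_j$ added.
Let $G''$ be obtained from $G$ by deleting every edge that touches a vertex
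of $H_j$, and then adding the edges of $H_j$. Since edges are independent,
$G'$ is distributed as $G$ given $B_j$, and $G''$ as $G$ given $C_j$. Now
$$G'\models A_j\ \Longrightarrow\ G\models A_j\ \Longrightarrow\
G''\models A_j.$$
The first implication holds because $G\subseteq G'$. For the second, suppose
that $H_i\subseteq G''$ with $i<j$. Being connected, $H_i$ either lies inside
$H_j$ or shares no vertex with it. The former is impossible, since the two
are distinct and have equally many edges. Thus $H_i\subseteq G$.

We conclude that $\Pr[A_j|B_j]\leq\Pr[A_j]\leq\Pr[A_j|C_j]$. By Bayes' rule,
and because $C_j$ implies $B_j$,
\begin{equation}
\label{eq:key}
\Pr[C_j]\leq\Pr[C_j|A_j]\leq\Pr[B_j|A_j]\leq\Pr[B_j].
\end{equation}
The last term is $p^e$. The first is at least $p^e(1-p)^{(e+1)n}$, as $H_j$
has at most $e+1$ vertices and each meets $n$ edges of $K_{n,n}$.
Substituting these bounds in $Q=\prod_{j=1}^M(1-\Pr[B_j|A_j])$ gives
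\eqref{eq:sandwich}.
\end{IEEEproof}

The main theorem of \cite{SchSieVar05} now follows by counting.

\begin{theorem}
\label{th:main}
Fix $r,t\geq 1$, let $e$ and $a$ be as in \eqref{eq:ea}, and put
$p_0=n^{-1-1/e}$. If $p=p(n)\in[0,1]$ satisfies $p/p_0\to c\in[0,\infty]$,
then
$$\lim_{n\to\infty}P=\exp[-c^e/a],$$
where $\exp[-\infty]=0$.
\end{theorem}
\begin{IEEEproof}
Apply Theorem \ref{th:sandwich} to the family of all copies of $T$, noting
that \eqref{eq:sandwich} is trivially true for $p=0$ as well. To count the
copies, place the root in one of $n$ ways, and then place the other $e$
vertices in turn, each in between $n-e$ and $n$ ways. A copy arises once for
every way of ordering the children of each of its vertices, that is, $a$
times. So for $n>e$,
\begin{equation}
\label{eq:count}
n(n-e)^e/a\leq M\leq n^{e+1}/a.
\end{equation}
Since $n^{e+1}p^e=(p/p_0)^e$, we have $Mp^e\to c^e/a$.

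Suppose first that $np\to 0$, as is the case whenever $c<\infty$. Then
$p^e\to 0$ and $(1-p)^{(e+1)n}\to 1$. Both bounds in \eqref{eq:sandwich} are
therefore $\exp[-(1+o(1))Mp^e]$, and so $Q\to\exp[-c^e/a]$. There are at most
$n^{2k}$ cycles of length $2k$ in $K_{n,n}$, so Theorem \ref{th:tree} and the
union bound give
\begin{equation}
\label{eq:cycles}
Q-\sum_{k=2}^{n}(np)^{2k}\leq P\leq Q.
\end{equation}
The geometric sum tends to $0$, and $P$ has the same limit as $Q$.

If $np\not\to 0$, then $c=\infty$. Lowering $p$ to $\min\{p,p_0\log n\}$
cannot decrease $Q$, and it brings us to the previous case, still with
$c=\infty$. Hence $P\leq Q\to 0$.
\end{IEEEproof}

The same inequalities also give explicit bounds at finite length.

\begin{cor}
Let $n>e$ and $0<p<1/n$, and put $\lambda=n^{e+1}p^e/a$. Then
\begin{align*}
P&\geq\exp\left[-\frac{\lambda}{1-p}\right]-\frac{(np)^4}{1-(np)^2},\\
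P&\leq\exp\left[-\lambda\left(1-\frac{e^2}{n}-(e+1)np\right)\right].
\end{align*}
\end{cor}
\begin{IEEEproof}
Combine \eqref{eq:sandwich}, \eqref{eq:count}, and \eqref{eq:cycles}, using
$p^e\leq p$ and the inequalities $\exp[-x/(1-x)]\leq 1-x\leq\exp[-x]$ and
$\prod_i(1-x_i)\geq 1-\sum_i x_i$ for $x,x_i\in[0,1)$.
\end{IEEEproof}

Table \ref{tab:constant} lists the three cases of Theorem \ref{th:main}.
Together they give Corollaries 1 and 2 and Table I of \cite{SchSieVar05}.

\begin{table}[h]
\caption{Limiting probability of successful decoding for fixed $r,t\geq 1$}
\label{tab:constant}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|}
\hline
Erasure probability & $\lim P$ \\
\hline\hline
$p\,n^{1+1/e}\to 0$ & $1$ \\
\hline
$p\,n^{1+1/e}\to c\in(0,\infty)$ & $\exp[-c^e/a]$ \\
\hline
$p\,n^{1+1/e}\to\infty$ & $0$ \\
\hline
\end{tabular}
\end{table}

\section{The Linear Erasure Correction Case}
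\label{sec:linear}

The other result of \cite{SchSieVar05} concerns decoders that repair a fixed
fraction of a row or column. Its original proof is already short, and we
claim no new idea for it. We include the argument for completeness, with a
fourth moment in place of the Chernoff bound.

\begin{theorem}
Fix $0<\alpha<1$ and $0\leq p\leq 1$, and let $t=\lfloor\alpha n\rfloor$.
With probability tending to $1$, the following hold.
\begin{itemize}
\item If $p<\alpha$, the first round removes all erasures.
\item If $p>\alpha$, decoding fails for every number of rounds.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Let $\delta=|p-\alpha|>0$, and let $d$ be the degree of a given vertex. Then
$d-np$ is a sum of $n$ independent variables of mean $0$ and absolute value
at most $1$. Expanding its fourth power gives
$$E[(d-np)^4]\leq n+3n(n-1)\leq 3n^2.$$
By Markov's inequality and the union bound, all $2n$ degrees satisfy
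$|d-np|<\delta n$ with probability at least $1-6/(\delta^4n)$. In that event,
if $p<\alpha$, all degrees are below $\alpha n$ and one round removes every
edge. If $p>\alpha$, all degrees exceed $\alpha n$ and no round removes any.
\end{IEEEproof}

\section{Conclusion}
\label{sec:conclusion}

For fixed $r$ and $t$, both the threshold and the limit at the threshold
follow from the comparison \eqref{eq:key}. That comparison uses only that the
forbidden patterns are connected and have equally many edges. The shape of
the tree enters only in the link to the decoder and in the number of copies.

The simplification relies on sparsity. The two ends of \eqref{eq:key} agree
asymptotically when $np\to 0$, but not when $p$ is of order $1/n$, so Theorem
\ref{th:sandwich} is no general substitute for Janson's inequality. It
suffices here because, for every fixed number of rounds, the decoder already
fails while the average degree is still tending to zero.

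\end{document}
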